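# Which losses allow rotations to be learned with little regret?

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the squared distance, a rotation of $\mathbb R^n$ can be learned online in about $n$ trials. We ask for which other losses a polynomial-time algorithm can do the same. Assuming that random XOR systems are hard to refute, we answer this for every continuous loss that grows with the angle between prediction and outcome. Apart from trivial cases, the loss must be convex or quadratic as a function of the cosine. A nonconvex polynomial of degree $d$ requires $n^{d/2+o(1)}$ trials, and we give an algorithm that attains this. For every remaining loss, including the distance and the angle themselves, no fixed power of $n$ suffices. With unlimited running time, $O(n)$ trials suffice for all of these losses.

**Keywords** Rotations · Online learning · Regret bounds · Nonconvex losses · Random XOR

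## 1 Introduction

In the online rotation problem, a learner receives a unit vector $x_t\in\mathbb R^n$, predicts a unit vector $\hat y_t$, and then sees the outcome $y_t$. It competes with the best fixed rotation in hindsight. For the loss $\frac12\|y_t-\hat y_t\|^2$, Hazan, Kale and Warmuth (2016) gave an efficient algorithm with regret $\sqrt{nT}$ in $T$ trials and proved that this order is optimal. So the average regret is small once $T$ is a large multiple of $n$. Their analysis and its refinements (Nie 2015; Jiang et al. 2026) use that this loss equals $1-y_t^\top\hat y_t$, which is linear in the cosine.

Other losses are just as natural. The unsquared distance and the truncated squared distance resist outliers; see Amir et al. (2022) for an offline approximation algorithm for the former. The angle is the intrinsic distance on the sphere. Its squared sine is appropriate when $y$ and $-y$ describe the same axis. Hazan et al. (2016) close by asking whether gradient descent stays optimal for nonlinear losses. We ask instead about the loss itself: *given a loss, how many trials does the best polynomial-time algorithm need?*

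We measure the answer by an exponent $\kappa$. Roughly, $n^\kappa$ trials are needed to bring the average regret below an arbitrarily small constant. Under a standard assumption on random XOR systems, we determine $\kappa$ for every continuous loss that is monotone in the angle $\phi$ between the two vectors, or in the angle between the two lines they span. Here are some examples.

| Loss | Exponent |
|---|---|
| $\Vert y-\hat y\Vert^p$ or $\phi^p$, with $p\ge2$ | $1$ |
| $\sin^2\phi$ | $1$ |
| $1-\cos^d\phi$, with integer $d\ge3$ | $d/2$ |
| $\Vert y-\hat y\Vert^p$ or $\phi^p$, with $0<p<2$ | $\infty$ |
| $\min\{\Vert y-\hat y\Vert^2,c\}$, with $0<c<4$ | $\infty$ |

The squared distance thus lies exactly on the boundary: lowering the power by any amount moves the exponent from one to infinity. The obstacle is computational, since without a time limit every entry of the table would be one. In particular, for a loss with $\kappa>1$, no efficient version of gradient descent is within a constant factor of the optimal regret.

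### 1.1 Technical contributions

The main difficulty is to prove hardness for *each* loss, however slight its nonconvexity and without any smoothness. We show that a nonconvex loss breaks symmetry. Unless it is odd up to a constant, there is a distribution of outcomes that is symmetric about an axis, although all best predictions lie off that axis. The best predictions then fill a sphere, and we inscribe a small $k$-dimensional cube in it. A minimax argument shows that either the outcomes can reward knowledge of the parity of a vertex of the cube, or the loss is a polynomial of degree less than $k$.

For polynomial losses, linearizing with a kernel (as in Shalev-Shwartz et al. 2011) gives exponent $d$. Our algorithm reaches $d/2$ by forecasting the moments of $y_t$ so that the forecast errors satisfy a matrix inequality on every sequence. For odd $d$ it also embeds the data in a slowly rotating frame, which keeps the examples from accumulating in any one direction.

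### 1.2 Outline of paper

Section 2 defines the exponent and states the classification. Section 3 treats convex losses and algorithms without a time limit. Section 4 proves the hardness result, and Sect. 5 gives the algorithm for polynomial losses. Open problems appear in Sect. 6. The appendices construct the rotating frames and implement one step of the algorithm.

### 1.3 Historical note

The use of random constraint systems to prove hardness of improper learning is due to Daniely et al. (2013) and Daniely (2016), who studied halfspaces, building on Feige (2002). Semidefinite relaxations were used for online problems of degree two by Hazan et al. (2012) and Christiano (2014). The analysis of Sarkar (2026) for quantum channels already yields regret $O(\sqrt{nT\log n})$ for $\sin^2\phi$, so that row of the table is not new.

The threshold $n^{d/2}$, and the Cauchy–Schwarz step for odd $d$, come from refutation and tensor completion (Allen et al. 2015; Barak and Moitra 2016; Foster and Risteski 2019; Abascal et al. 2021). Those works treat random or semirandom tuples of coordinates, whereas our examples are arbitrary unit vectors presented online. Our forecasts follow the idea of defensive forecasting (Vovk et al. 2005). They use a matrix potential as in Foster et al. (2018) and truncate eigenvalues as in Minsker (2018).

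## 2 Preliminaries and problem statement

### 2.1 Notation

We write $\mathcal{SO}(n)$ for the rotation group, where $n\ge2$, and $\mathbb B^n$ for the closed unit ball. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Derivatives of continuous functions are taken in the sense of distributions.

We use the following minimax theorem: a zero-sum game with compact metric strategy spaces and continuous payoff has a value and optimal mixed strategies (Glicksberg 1952).

An algorithm is *efficient* if it runs in time polynomial in $n$ and $T$. Real numbers are handled to polynomially many bits, and as usual we suppress the resulting rounding errors.

### 2.2 Online learning of rotations with a general loss

A *loss* is a continuous function $\ell:[-1,1]\to\mathbb R$ that is either nonincreasing, or even and nonincreasing on $[0,1]$. These are the two kinds of monotonicity in the angle mentioned above. The learner knows $T$, and in trial $t=1,\dots,T$:

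1. It receives a unit vector $x_t\in\mathbb R^n$.
2. It predicts a unit vector $\hat y_t$, possibly at random.
3. It receives a unit vector $y_t$ and pays $\ell(y_t^\top\hat y_t)$.

Its regret on a fixed sequence of examples is
$$\mathrm{Regret}_T=\sum_{t=1}^T\mathrm E\,\ell(y_t^\top\hat y_t)-\min_{R\in\mathcal{SO}(n)}\sum_{t=1}^T\ell(y_t^\top Rx_t).$$

The *exponent* $\kappa(\ell)$ is the infimum of all $\kappa\ge0$ with the following property. For every $\varepsilon>0$ there are a constant $C$ and an efficient algorithm such that
$$\mathrm{Regret}_T\le\varepsilon T+Cn^\kappa$$
for all $n$, all $T$ and all sequences. The polynomial that bounds the running time may depend on $\varepsilon$. If there is no such $\kappa$, then $\kappa(\ell)=\infty$.

Two simplifications help in proving upper bounds. First, changing $\ell$ pointwise by $\varepsilon$ changes the regret by at most $2\varepsilon T$. We may therefore replace $\ell$ by a piecewise linear interpolant, which is Lipschitz, and is convex if $\ell$ is. Second, we may ignore any bounded range of dimensions. There the Hedge algorithm (Freund and Schapire 1997), run on a finite net of rotations, has regret $\varepsilon T+C$.

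### 2.3 The classification

A *$k$-XOR system* on variables $s_1,\dots,s_N\in\{\pm1\}$ is a list of equations $s_{i_1}\cdots s_{i_k}=b$, each with distinct indices. In a *random* system, all index tuples and all signs $b$ are independent and uniform.

**Assumption 1** *For every $k\ge3$ and $1<\gamma<k/2$ there is a $\beta\in(0,1)$ such that no randomized polynomial-time algorithm does both of the following on systems of $\lceil N^\gamma\rceil$ equations, as $N\to\infty$:*

- *It accepts with probability at least $3/4$ whenever some assignment satisfies at least a fraction $(1+\beta)/2$ of the equations.*
- *It accepts a random system with probability $o(1)$.*

This says that the known threshold $N^{k/2}$ for strong refutation cannot be improved by a power of $N$. It is supported by sum-of-squares lower bounds (Schoenebeck 2008), and Daniely (2016) surveys further evidence.

**Theorem 1** *Let $\ell$ be a loss. If $\ell(1)=\ell(0)$, then $\kappa(\ell)=0$. Otherwise, under Assumption 1,*
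$$\kappa(\ell)=\begin{cases}1&\text{if $\ell$ is convex,}\\ d/2&\text{if $\ell$ is a nonconvex polynomial of degree $d$,}\\ \infty&\text{in all other cases.}\end{cases}$$
*The upper bounds and the lower bound $\kappa(\ell)\ge1$ are unconditional.*

The upper bounds are proved in Sect. 3.1 and Theorem 5. The lower bound of one is in Theorem 3. The other lower bounds follow from Theorem 4, with $k=d$ or with $k$ arbitrarily large.

## 3 Learning in a linear number of trials

### 3.1 The algorithm for convex losses

Hazan et al. (2016) turn a vector $z\in\mathbb B^n$ into the prediction $\pm z/\|z\|$ with mean $z$. For a nonlinear loss this can cost a constant per trial. We add an orthogonal component instead:
$$\mathrm{Round}(z)=z+\sqrt{1-\|z\|^2}\,\xi,$$
where $\xi$ is a uniformly random unit vector in a hyperplane orthogonal to $z$.

**Lemma 1** *If $\ell$ is $G$-Lipschitz and $\|y\|=1$, then $\mathrm E\,\ell(y^\top\mathrm{Round}(z))\le\ell(y^\top z)+G/\sqrt{n-1}$.*

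*Proof* We have $\mathrm E(y^\top\xi)^2\le1/(n-1)$. □

If $\ell(1)=\ell(0)$, then $\ell(0)$ is the minimum of $\ell$. Predicting $\mathrm{Round}(0)$ in every trial then shows that $\kappa(\ell)=0$. For convex losses, we combine the new rounding with the lazy projections of Hazan et al. (2016).

**Algorithm 1** Lazy projection with orthogonal rounding

Set $W_0=0$. For $t=1,\dots,T$:

1. Receive $x_t$. Let $W_t'$ be the Frobenius projection of $W_{t-1}$ onto $\{W:\|Wx_t\|\le1\}$.
2. Set $z_t=W_t'x_t$ and predict $\mathrm{Round}(z_t)$.
3. Receive $y_t$. Let $\sigma_t\in[-G,G]$ be a subgradient of $\ell$ at $y_t^\top z_t$.
4. Set $W_t=W_t'-\eta\sigma_ty_tx_t^\top$.

The projection only rescales the image of $x_t$, so a trial takes $O(n^2)$ operations.

**Theorem 2** *If $\ell$ is convex and $G$-Lipschitz, then Algorithm 1 with $\eta=\sqrt{n/T}/G$ has regret at most $G\sqrt{nT}+GT/\sqrt{n-1}$. Hence $\kappa(\ell)\le1$ for every convex loss.*

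*Proof* The convex set in Step 1 contains every rotation $R$. Therefore
$$\|W_t-R\|_F^2\le\|W_{t-1}-R\|_F^2-2\eta\sigma_t\,y_t^\top(z_t-Rx_t)+\eta^2\sigma_t^2.\tag{1}$$
By convexity, $\ell(y_t^\top z_t)-\ell(y_t^\top Rx_t)\le\sigma_ty_t^\top(z_t-Rx_t)$. By (1) and $\|R\|_F^2=n$, these terms sum to at most $n/(2\eta)+\eta G^2T/2$. Now apply Lemma 1. □

### 3.2 Algorithms without a time limit

**Theorem 3** *If efficiency is dropped from the definition of the exponent, then every loss with $\ell(1)<\ell(0)$ has exponent one.*

*Proof* We construct experts in the manner of Ben-David et al. (2009). Assume that $\ell$ is $G$-Lipschitz, and let $\eta=\varepsilon/G$ and $m=\lceil n/\eta^2\rceil$. We may assume $T\ge m$. For each sequence $\sigma\in\{-1,0,1\}^T$ with at most $m$ nonzero entries, one expert runs Algorithm 1 with $\sigma$ in place of the subgradients.

Given $R$, define $\sigma_t$ recursively. It is the sign of $y_t^\top(z_t-Rx_t)$ if this number exceeds $\eta$ in absolute value, and zero otherwise. By (1), $\|W_t-R\|_F^2$ never increases, and it drops by at least $\eta^2$ when $\sigma_t\ne0$. So this sequence is one of the experts, and its regret against $R$ is at most $2Gm+\varepsilon T+GT/\sqrt{n-1}$. There are at most $(2eT/m)^m$ experts. Running Hedge on them adds $O(G\sqrt{Tm\ln(2eT/m)})\le\varepsilon T+Cn$.

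For the lower bound, draw $R$ uniformly from $\mathcal{SO}(n)$. Let $x_t$ be the $t$-th basis vector and $y_t=Rx_t$, for $t\le T=\lfloor n/2\rfloor$. Given the past, $y_t$ is a uniform unit vector in a subspace of dimension at least $n/2$. Thus $\mathrm E(y_t^\top\hat y_t)^2\le2/n$, and the expected regret is $(\ell(0)-\ell(1)-o(1))T$. □

## 4 Lower bounds for efficient algorithms

Throughout this section $\ell$ is a nonconvex loss, shifted so that $\ell(1)<\ell(0)=0$. We first work in a fixed dimension and let outcomes and predictions range over the ball.

### 4.1 Nonconvex losses break symmetry

Fix $m\ge2$, and call the last coordinate axis of $\mathbb R^{m+1}$ *the axis*. A distribution of $y\in\mathbb B^{m+1}$ is *symmetric* if it is invariant under orthogonal maps of the first $m$ coordinates. Its *risk* is the function $z\mapsto\mathrm E\,\ell(y^\top z)$ on $\mathbb B^{m+1}$. For a convex loss, such a risk always has a minimizer on the axis. The next lemma is a converse.

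**Lemma 2** *Either $\ell$ is odd, or there is a symmetric distribution for which every minimizer of the risk is a unit vector off the axis.*

*Proof* Suppose that $\ell$ is not odd. It suffices to find a symmetric distribution with no minimizer on the axis. Indeed, let $\rho>0$ be the smallest norm of a minimizer. After $y$ is replaced by $\rho y$, all minimizers are unit vectors off the axis.

Let $\omega$ be the first coordinate of a uniform unit vector in $\mathbb R^m$, and put $f(a)=\ell(a)+\ell(-a)$. If $f\le0$ everywhere, take $y$ uniform on the unit sphere orthogonal to the axis. The risk is zero on the axis, and it is $\frac12\mathrm Ef(\omega)<0$ at the first basis vector. This covers all even losses.

So assume that $\ell$ is nonincreasing and that $f(a_0)>0$ for some $a_0\in(0,1)$. We suppose that every symmetric distribution has a minimizer on the axis, and derive the contradiction that $\ell$ is convex.

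Fix $t\in(0,1)$. For every symmetric distribution, some point $(0,\dots,0,\tau)$ is at least as good as $(\sqrt{1-t^2},0,\dots,0,t)$. By the minimax theorem there is a random variable $\tau\in[-1,1]$, depending on $t$, such that
$$\mathrm E\,\ell(a\tau)\le\mathrm E\,\ell\big(at+b\sqrt{1-t^2}\,\omega\big)\qquad\text{whenever }a^2+b^2\le1.\tag{2}$$
The restrictions of the risks to the axis are the functions $F(s)=\int\ell(as)\,d\mu(a)$ on $[-1,1]$, where $\mu$ is a distribution on $[-1,1]$. We distinguish two cases.

*Case 1: The largest minimizer $r$ of some such $F$ lies in $(0,1)$.* Take any $t\in[r,1)$ with $\ell(t)<0$. Apply (2) with $b=0$ and with $ar/t$ in place of $a$, and integrate against $\mu$. This gives $\mathrm EF(\tau r/t)\le F(r)$, so $\tau\le t$ almost surely.

By monotonicity, (2) and continuity, it follows that almost surely $\ell(a\tau)=\ell(at)$ for all $a\in[0,1]$. This excludes $\tau\le0$, because $\ell(t)<0$. It also excludes $0<\tau<t$, because iterating would give $\ell(t)=\ell(t(\tau/t)^j)\to0$. Thus $\tau=t$.

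Now (2) says that $\ell(u)\le\mathrm E\,\ell(u+h\omega)$ for $u$ in any compact subset of $(-t,t)$ and all small $h$. Dividing the difference by $h^2$ and letting $h\to0$ gives $\ell''\ge0$ on $(-t,t)$. Since $t$ can be arbitrarily close to one, $\ell$ is convex.

*Case 2: No such $F$ exists.* Since $s\mapsto F(-s)$ belongs to the same family, every $F$ has a minimizer in $\{-1,0,1\}$. We can therefore take $\tau\in\{-1,0,1\}$ in (2). The left side becomes $p\,\ell(a)+q\,\ell(-a)$, where $p,q\ge0$ depend only on $t$ and $p+q\le1$. Rearranging,
$$-\frac{1-p}{1-t}\,\ell(a)+\frac q{1-t}\,\ell(-a)\le\frac{\mathrm E\,\ell(at+b\sqrt{1-t^2}\,\omega)-\ell(a)}{1-t}.$$
Fix $b\in[0,1)$ and let $t\to1$. The right side converges to $-a\ell'(a)+(b^2/m)\ell''(a)$ as a distribution on $|a|<\sqrt{1-b^2}$. To see this, move the change of variables onto the test function and expand to second order, using $\mathrm E\omega=0$ and $\mathrm E\omega^2=1/m$.

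Take $b=0$ and a nonnegative test function supported where $\ell<0$. There $\ell(-a)\ge0$, so $(1-p)/(1-t)$ stays bounded. Hence so does $q/(1-t)$. Let $\theta,\vartheta\ge0$ be the limits of these two ratios along a subsequence, and define
$$Q(a)=\theta\,\ell(a)-\vartheta\,\ell(-a)-a\ell'(a).$$
For every $b\in(0,1)$, with $c=b^2/m$, we obtain
$$Q\ge0\ \text{ on }(-1,1),\qquad Q+c\,\ell''\ge0\ \text{ on }|a|<\sqrt{1-b^2}.\tag{3}$$

The second inequality bounds $(e^{-a^2/2c}\ell')'$ from below by a constant. So $\ell'$ is a locally bounded function, and $f(a)=O(a)$ as $a\downarrow0$. The first inequality gives
$$Q(a)+Q(-a)=(\theta-\vartheta)f(a)-af'(a)\ge0.$$
Thus $f(a)/a^{\theta-\vartheta}$ is nonincreasing on $(0,1)$. It is positive at $a_0$, and $f(a)=O(a)$, so $\theta-\vartheta\ge1$.

Now consider $D(a)=\ell(a)-a\ell'(a)$. It tends to zero as $a\to0$, and
$$D(a)=Q(a)+(1-\theta)\ell(a)+\vartheta\,\ell(-a),\qquad\big(e^{-a^2/2c}D\big)'=-\frac ac\,e^{-a^2/2c}\,(D+c\,\ell'').\tag{4}$$
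For $a>0$, all three terms of $D$ in (4) are nonnegative, so $D\ge Q\ge0$. By (3) and (4), $e^{-a^2/2c}D$ is nonincreasing on $(0,\sqrt{1-b^2})$. It starts at zero, so it vanishes. Letting $b\to0$ gives $D=0$ on $(0,1)$.

Each of the three terms must then vanish. This forces $\theta=1$, and hence $\vartheta=0$. So $D=Q\ge0$ on $(-1,0)$ as well. On $(-\sqrt{1-b^2},0)$ the function $e^{-a^2/2c}D$ is nondecreasing and ends at zero, so again $D=0$. Therefore $\ell$ is linear on each side of zero. Since $f(a_0)>0$, it is convex. □

### 4.2 Encoding a parity

Fix $k\ge3$, and apply Lemma 2 with $m=k+1$. Let $S$ be a uniformly random diagonal sign matrix of size $k+2$ whose last two entries are one. For $y,z\in\mathbb B^{k+2}$ define
$$A(y,z)=\mathrm E_S\,\ell(y^\top Sz),\qquad H(y,z)=\mathrm E_S\big[\det(S)\,\ell(y^\top Sz)\big].$$
Conditioned on $\det S=\pm1$, the mean of $\ell(y^\top Sz)$ is $A(y,z)\pm H(y,z)$.

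**Lemma 3** *Suppose that $\ell$ is not a polynomial of degree less than $k$, and let $\beta>0$. There are a unit vector $x$ and a finitely supported distribution $\mu$ on $\mathbb B^{k+2}$ such that*
$$\mathrm E_{y\sim\mu}\big[A(y,x)+\beta H(y,x)\big]<\min_{z\in\mathbb B^{k+2}}\mathrm E_{y\sim\mu}A(y,z).\tag{5}$$

*Proof* If $\ell$ is odd, let $\tau=0$. Otherwise let $\mu_0$ be the distribution from Lemma 2, and let $\tau\in(-1,1)$ be the last coordinate of a minimizer of its risk. For small $\delta>0$ put
$$x=(\delta,\dots,\delta,c),\qquad c=\big(\sqrt{1-\tau^2-k\delta^2},\,\tau\big)\in\mathbb R^2.$$
When $\ell$ is not odd, $x$ also minimizes the risk of $\mu_0$, by symmetry.

Suppose that no finitely supported $\mu$ satisfies (5) for this $x$. By uniform continuity, no distribution does. The minimax theorem then gives a distribution $\nu$ on the ball with
$$\mathrm E_{z\sim\nu}A(y,z)\le A(y,x)+\beta H(y,x)\qquad\text{for all }y\in\mathbb B^{k+2}.\tag{6}$$
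Averaging over any symmetric distribution of $y$ turns $A$ into the risk and $H$ into zero.

We claim that the two sides of (6) have the same average when $y$ is uniform in the ball. If $\ell$ is odd, both averages are zero. Otherwise, averaging (6) over $\mu_0$ shows that $\nu$ is supported on minimizers of the risk of $\mu_0$, and these are unit vectors. The risk of the uniform distribution is the same at all unit vectors, which proves the claim.

By continuity, (6) is therefore an equality for every $y$. Changing the sign of the first coordinate of $y$ preserves $A$ and negates $H$. Hence $H(y,x)=0$ for every $y$. For $|u|<\|c\|$ and small $h$, the choice $y=(h/\delta,\dots,h/\delta,uc/\|c\|^2)$ gives
$$\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\;\ell\big(u+h(s_1+\dots+s_k)\big)=0.$$
This is a $k$-th central difference. Dividing by $h^k$ and letting $h\to0$ shows that $\ell^{(k)}=0$ on $(-\|c\|,\|c\|)$. Since $\|c\|\to1$ as $\delta\to0$, this cannot hold for all small $\delta$. □

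### 4.3 The reduction

**Theorem 4** *Let $k\ge3$, and let $\ell$ be a loss with $\ell(1)<\ell(0)$ that is neither convex nor a polynomial of degree less than $k$. Under Assumption 1, for each $\gamma\in(1,k/2)$ there is an $\varepsilon>0$ with the following property. Every efficient algorithm has worst-case regret greater than $\varepsilon T$ at $n=2N+2$ and $T=\lceil N^\gamma\rceil$, for infinitely many $N$. In particular, $\kappa(\ell)\ge k/2$.*

*Proof* Take $\beta$ from Assumption 1 and $x,\mu$ from Lemma 3. These do not depend on $N$. Inequality (5) is strict and rational points are dense on spheres, so all constants in the construction below can be taken rational. Write $v$ for the right side of (5) and $v-3\varepsilon$ for the left side. Taking $z=x$ in (5) shows that $\mathrm E_\mu H(y,x)<0$.

Split the coordinates of $\mathbb R^n$ into $N$ variable coordinates, two shared coordinates and $N$ padding coordinates. We turn the $t$-th equation $s_{i_1}\cdots s_{i_k}=b$ of a given system into an example. Let $J:\mathbb R^{k+2}\to\mathbb R^n$ send the coordinates, in order, to $i_1,\dots,i_k$ and the two shared coordinates. Independently draw $y\sim\mu$, a matrix $S$ conditioned on $\det S=b$, and a uniformly random padding basis vector $e$. Set
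$$x_t=Jx,\qquad y_t=JSy+\sqrt{1-\|y\|^2}\,e.$$
Both are unit vectors. Suppose that an efficient algorithm has regret at most $\varepsilon T$ for all large $N$, and run it on these examples.

First let some assignment $s$ satisfy at least a fraction $(1+\beta)/2$ of the equations. Let $R$ be the diagonal sign matrix with $s$ on the variable coordinates and ones on the shared coordinates. Choose its padding signs so that $\det R=1$. The expected loss of $R$ is $\mathrm E_\mu[A(y,x)+H(y,x)]$ on a satisfied equation and $\mathrm E_\mu[A(y,x)-H(y,x)]$ on a violated one. So its expected average loss is at most $v-3\varepsilon$, and that of the algorithm is at most $v-2\varepsilon$.

Now let the system be random. Given the past, $J$ and $\hat y_t$, the matrix $S$ is uniform, with no condition on its determinant. Also $y_t^\top\hat y_t$ differs from $y^\top SJ^\top\hat y_t$ by at most $|e^\top\hat y_t|$, which has second moment at most $1/N$. Since $J^\top\hat y_t\in\mathbb B^{k+2}$, the conditional expected loss is at least $v-o(1)$. By Azuma's inequality, the average loss is at least $v-\varepsilon/2$ except with probability $e^{-\Omega(T)}$.

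Repeat the simulation $N$ times on the same system. Accept if the overall average loss, computed to accuracy $\varepsilon/4$, is below $v-\varepsilon$. By Hoeffding's inequality, a system of the first kind is accepted with probability $1-o(1)$. By a union bound, a random system is accepted with probability $o(1)$. This contradicts Assumption 1. □

For the conclusion $\kappa(\ell)=\infty$, the proof only needs hardness at some exponents $\gamma(k)\to\infty$. That part of Theorem 1 therefore also follows from Assumption 1.1 of Daniely (2016), where $\gamma(k)$ is of order $\sqrt k\log k$.

## 5 Learning with a polynomial loss

Let $\ell$ be a polynomial of degree $d\ge2$, and let $q=\lfloor d/2\rfloor$. Implied constants depend only on $\ell$. We assume $T\ge n^{d/2}$, since otherwise the bound in Theorem 5 is trivial.

### 5.1 The algorithm

A *forecast*, also known as a pseudo-expectation, is a linear functional $\tilde{\mathrm E}$ on the polynomial functions of degree at most $2d$ on the unit sphere of $\mathbb R^n$. It must satisfy $\tilde{\mathrm E}1=1$, and $\tilde{\mathrm E}p^2\ge0$ whenever $\deg p\le d$. Evaluation at a point is a forecast. We apply forecasts to vectors and matrices entrywise.

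Forecasts obey the Cauchy–Schwarz inequality. Moreover, let $p,p'$ be vectors of polynomials with $\|p\|=1$ on the sphere and $\deg p+\deg p'\le d$. Lagrange's identity gives
$$\tilde{\mathrm E}\langle p,p'\rangle^2\le\tilde{\mathrm E}\|p'\|^2.\tag{7}$$
In particular, if $\|z\|\le1$ and $h$ is a scalar polynomial of degree less than $d$, then $\tilde{\mathrm E}(y^\top z)^2h^2\le\tilde{\mathrm E}h^2$. It follows that $|\tilde{\mathrm E}(y^\top z)^j|\le1$ for $j\le2d$.

In trial $t$ the algorithm makes a forecast $\tilde{\mathrm E}_t$. We write
$$\Delta_t^-p=p(y_t)-\tilde{\mathrm E}_tp,\qquad\Delta_t^+p=p(y_t)+\tilde{\mathrm E}_tp.$$

The forecast is checked against a *test* $L_t(y)$. This is a symmetric $M\times M$ matrix of polynomials of degree at most $d$, determined by the past and by $x_t$. We specify the tests in Sect. 5.2. Let $\psi$ clip the eigenvalues of a symmetric matrix to $[-\frac14,\frac14]$. Then
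$$\pm(L-\psi(L))\preceq L^2,\qquad\psi(L)^2\preceq L^2.$$

Because $\psi(L_t(y))$ is not a polynomial in $y$, we forecast it by a separate matrix $\Lambda$. Let $\mathcal K_t$ be the convex set of pairs $(\tilde{\mathrm E},\Lambda)$, where $\tilde{\mathrm E}$ is a forecast, $\Lambda$ is symmetric, and
$$\|\Lambda\|\le\tfrac14,\qquad\Lambda^2\preceq\tilde{\mathrm E}L_t^2+I/T,\qquad\Lambda\preceq\tilde{\mathrm E}(L_t+L_t^2)+I/T.\tag{8}$$
For each unit vector $y$, this set contains the pair formed by evaluation at $y$ and $\psi(L_t(y))$.

**Algorithm 2** Moment forecasting, with parameters $\varepsilon,\Gamma>0$

Set $Z_0=0$. For $t=1,\dots,T$:

1. Receive $x_t$, form $L_t$, and set $P_t=e^{Z_{t-1}}/(1+\operatorname{tr}e^{Z_{t-1}})$.
2. Find $(\tilde{\mathrm E}_t,\Lambda_t)\in\mathcal K_t$ and a distribution $\pi_t$ on unit vectors such that, for every unit vector $y'$,
$$\mathrm E_{z\sim\pi_t}\ell(z^\top y')+\Gamma\operatorname{tr}\big[P_t\big(\psi(L_t(y'))-\Lambda_t\big)\big]\le\min_{\|z\|=1}\tilde{\mathrm E}_t\,\ell(y^\top z)+\varepsilon.\tag{9}$$
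3. Predict $\hat y_t\sim\pi_t$ and receive $y_t$.
4. Set $X_t=\psi(L_t(y_t))-\Lambda_t$ and $Z_t=Z_{t-1}+X_t-X_t^2$.

Appendix 2 shows that Step 2 has a solution and how to find one efficiently.

**Lemma 4** *On every sequence there is a number $\lambda\ge3$ such that*
$$\sum_t\Delta_t^-L_t\preceq\lambda I+3\sum_t\Delta_t^+(L_t^2)\tag{10}$$
*and*
$$\sum_t\mathrm E\,\ell(y_t^\top\hat y_t)\le\sum_t\min_{\|z\|=1}\tilde{\mathrm E}_t\,\ell(y^\top z)+\varepsilon T+\Gamma\big(3+\ln(1+M)-\lambda\big).\tag{11}$$

*Proof* Let $\Phi_t=\ln(1+\operatorname{tr}e^{Z_t})$ and $\lambda=\Phi_T+3$. Since $\|X_t\|\le\frac12$, we have $e^{X_t-X_t^2}\preceq I+X_t$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ then gives $\Phi_t-\Phi_{t-1}\le\operatorname{tr}(P_tX_t)$. Summing (9) with $y'=y_t$ proves (11).

By (8) and the properties of $\psi$,
$$\Delta_t^-L_t\preceq X_t+\Delta_t^+(L_t^2)+I/T,\qquad X_t^2\preceq2\Delta_t^+(L_t^2)+2I/T.$$
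Summing these and using $Z_T\preceq\Phi_TI$ proves (10). □

### 5.2 The tests

Let $w_t(y)=y\otimes x_t$ and $\alpha=\sqrt{n^q/T}$. Write
$$\ell(s)=c\,s^{2q+1}-\sum_{i,j=0}^qc_{ij}s^{i+j},\qquad c_{ij}=c_{ji},$$
where $c=0$ if $d$ is even. The first test $L_t^{(1)}$ is the block matrix whose $(i,j)$ block is $\alpha c_{ij}\,w_t^{\otimes i}(w_t^{\otimes j})^\top$. For even $d$ we take $L_t=L_t^{(1)}$.

For odd $d$ we need the rotating frames, which are constructed in Appendix 1.

**Lemma 5** *Let $C_1,\dots,C_T$ be $m\times m$ matrices with $0\preceq C_t\preceq I$. There are $m(T+1)\times m$ matrices $F_t$ with orthonormal columns, each efficiently computable from $C_1,\dots,C_{t-1}$, such that:*

*(a) For every $r\in\mathbb R^m$ there is an $\bar r$ with $F_t^\top\bar r=r$ for all $t$, and $\|\bar r\|^2\le\|r\|^2+\sum_tr^\top C_tr$.*

*(b) $\sum_tF_tC_tF_t^\top\preceq4I$.*

*(c) If $\Theta_t=\sum_{s\le t}F_sA_s$ for arbitrary matrices $A_s$, then $\sum_t\|C_t^{1/2}F_t^\top\Theta_t\|_F^2\le\|\Theta_T\|_F^2$.*

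We apply the lemma to the two sequences
$$C_t=\frac n{2T}\Delta_t^+(w_tw_t^\top),\qquad C_t'=\frac{n^q}{2T}\Delta_t^+\big(w_t^{\otimes q}(w_t^{\otimes q})^\top\big).$$
These matrices are positive semidefinite with trace at most one. Call the resulting frames $F_t$ and $F_t'$, and set
$$v_t(y)=F_tw_t(y),\qquad u_t(y)=F_t'w_t(y)^{\otimes q}.$$
Both have norm one on the sphere. Define a linear map from vectors to symmetric matrices by
$$K_t(\xi)=\sum_{s\le t}\Delta_s^-\big(\langle\xi,v_s\rangle u_su_s^\top\big),$$
and let $B_t(y)=K_{t-1}(v_t(y))$. The remaining two tests are
$$L_t^{(2)}=\alpha\begin{pmatrix}0&(v_t\otimes u_t)u_t^\top\\u_t(v_t\otimes u_t)^\top&0\end{pmatrix},\qquad L_t^{(3)}=\eta\,u_tu_t^\top\otimes B_t,\quad\text{where }\eta=\frac{n^{d/2}}T.$$
Both have degree at most $d$ and are known before the forecast of trial $t$. For odd $d$, we let $L_t$ be block diagonal with the three tests as its blocks. In all cases $M\le(nT)^{O(d)}$.

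### 5.3 Analysis

**Lemma 6** *There is a constant $C_\ell$ with the following property. Suppose that the forecasts satisfy (10) with some $\lambda\ge3$. Then for every rotation $R$, the linear functions $g_t(y)=y^\top Rx_t$ satisfy*
$$-\sum_t\Delta_t^-\ell(g_t)\le C_\ell\,\lambda\sqrt{n^{d/2}T}.$$

*Proof* Let $r$ list the entries of $R$, so that $\langle r,w_t\rangle=g_t$ and $\|r\|^2=n$. Inequality (10) holds for each test separately.

*The first test.* Evaluate (10) at $\xi=(1,r,\dots,r^{\otimes q})$, which has $\|\xi\|^2\le2n^q$. We have
$$\Delta_t^+\|L_t^{(1)}\xi\|^2=\alpha^2\sum_i\Delta_t^+\Big[\Big(\sum_jc_{ij}g_t^j\Big)^2\Big]=O(\alpha^2).$$
Therefore
$$\sum_t\Delta_t^-\sum_{i,j}c_{ij}g_t^{i+j}\le\frac{2\lambda n^q}\alpha+O(\alpha T)=O\big(\lambda\sqrt{n^qT}\big).$$
This proves the lemma for even $d$. For odd $d$ it remains to bound $|\sum_t\Delta_t^-g_t^d|$.

Apply Lemma 5(a) to $r$ and to $r^{\otimes q}$. We obtain vectors $a,b$ such that, for all $t$,
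$$\langle a,v_t\rangle=g_t,\qquad\langle b,u_t\rangle=g_t^q,\qquad\|a\|^2\le2n,\qquad\|b\|^2\le2n^q.$$
Define
$$\Theta_t=\sum_{s\le t}\Delta_s^-(g_s^qv_su_s^\top),\qquad\theta_t=\Theta_tb=\sum_{s\le t}\Delta_s^-(g_s^{2q}v_s).$$
Then $B_tb=\Theta_{t-1}^\top v_t$, and the sum that we want to bound is $\langle a,\theta_T\rangle$. The increments of $\Theta_t$ and $\theta_t$ have Frobenius norm at most two. This follows from $\|\tilde{\mathrm E}p\|^2\le\tilde{\mathrm E}\|p\|^2$, which holds for any vector $p$ of polynomials of degree at most $d$.

*The second test.* Lemma 5(b) gives $\sum_t\Delta_t^+(u_tu_t^\top)\preceq8\alpha^{-2}I$. By (7), for every matrix $U$,
$$\sum_t\Delta_t^+\big[\langle v_t,Uu_t\rangle^2\big]\le\sum_t\Delta_t^+\|Uu_t\|^2\le8\alpha^{-2}\|U\|_F^2.$$
The square of $L_t^{(2)}$ is block diagonal, with blocks $\alpha^2(v_t\otimes u_t)(v_t\otimes u_t)^\top$ and $\alpha^2u_tu_t^\top$. Hence $\sum_t\Delta_t^+[(L_t^{(2)})^2]\preceq8I$. Now (10) shows that $\sum_t\Delta_t^-((v_t\otimes u_t)u_t^\top)$ has spectral norm at most $(\lambda+24)/\alpha$. Applying this matrix to $b$ gives the entries of $\Theta_T$, so
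$$\|\Theta_T\|_F^2=O(\lambda^2T).$$
Together with Lemma 5(c) and the bound on the increments, this yields
$$\sum_t\Delta_t^+\|B_tb\|^2=\frac{2T}n\sum_t\|C_t^{1/2}F_t^\top\Theta_{t-1}\|_F^2\le\frac{2T}n\big(2\|\Theta_T\|_F^2+8T\big)=O\Big(\frac{\lambda^2T^2}n\Big).\tag{12}$$

*The third test.* Evaluate (10) at $b\otimes b$. We have
$$(b\otimes b)^\top L_t^{(3)}(b\otimes b)=\eta\,g_t^{2q}\langle\theta_{t-1},v_t\rangle,\qquad\|L_t^{(3)}(b\otimes b)\|^2=\eta^2g_t^{2q}\|B_tb\|^2.$$
By (7), removing the factor $g_t^{2q}$ from the last expression can only increase its value under $\Delta_t^+$. So by (12),
$$\sum_t\langle\theta_{t-1},\theta_t-\theta_{t-1}\rangle\le\frac{4\lambda n^{2q}}\eta+O\Big(\frac{\eta\lambda^2T^2}n\Big)=O\big(\lambda^2n^{q-1/2}T\big).$$
The number $\|\theta_T\|^2$ is at most $4T$ plus twice the left side. We conclude that $\langle a,\theta_T\rangle^2\le2n\|\theta_T\|^2=O(\lambda^2n^{d/2}T)$. □

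**Theorem 5** *Let $\ell$ be a polynomial of degree $d\ge2$, and let $\varepsilon>0$. With $\Gamma=C_\ell\sqrt{n^{d/2}T}$, Algorithm 2 satisfies on every sequence*
$$\mathrm{Regret}_T\le\varepsilon T+O\big(\sqrt{n^{d/2}T}\,\ln(nT)\big).$$
*It runs in time $C_\varepsilon(nT)^{O(d)}$. In particular, $\kappa(\ell)\le d/2$.*

*Proof* Fix a rotation $R$ and take $z=Rx_t$ in (11). Since $\tilde{\mathrm E}_t\ell(g_t)=\ell(y_t^\top Rx_t)-\Delta_t^-\ell(g_t)$, Lemma 6 bounds the regret against $R$ by
$$\Gamma\lambda+\varepsilon T+\Gamma\big(3+\ln(1+M)-\lambda\big)=\varepsilon T+\Gamma\big(3+\ln(1+M)\big).$$
This is the claimed bound. It is at most $2\varepsilon T+Cn^{d/2}\ln^2n$ for a constant $C$ depending on $\ell$ and $\varepsilon$. The running time follows from Appendix 2. □

This completes the proof of Theorem 1.

## 6 Conclusions

Under Assumption 1, we have determined the exponent of efficient rotation learning for every continuous loss that is monotone in the angle. Among nontrivial losses, only the convex and the quadratic ones share the exponent of the squared distance. Only the convex and the polynomial ones have a finite exponent.

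Several questions remain. An infinite exponent describes the limit $\varepsilon\to0$. For each fixed $\varepsilon$, polynomial approximation and Theorem 5 show that some power of $n$ suffices. Our lower bound gives no explicit rate at which this power must grow, and it would be interesting to find that rate for the distance and for the angle. We have not classified losses that are not monotone. Finally, Algorithm 2 solves semidefinite programs in every trial, and we do not know whether lazy projections can replace them.

## Appendix 1: Rotating frames

*Proof of Lemma 5* We repeatedly apply the classical orthogonal dilation of a contraction. Let $E_0,\dots,E_T$ embed $\mathbb R^m$ as the coordinate blocks of $\mathbb R^{m(T+1)}$. Put $U_t=C_t^{1/2}$ and $V_t=(I-C_t)^{1/2}$. Set $F_1=E_0$ and
$$\begin{pmatrix}F_{t+1}&O_t\end{pmatrix}=\begin{pmatrix}F_t&E_t\end{pmatrix}\begin{pmatrix}V_t&U_t\\U_t&-V_t\end{pmatrix}.$$
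The last matrix is orthogonal. By induction, the columns of $O_1,\dots,O_t,F_{t+1},E_{t+1},\dots,E_T$ form an orthonormal basis for each $t$. In particular, $O_t^\top F_s=0$ for $s>t$, and $E_t^\top F_s=0$ for $s\le t$.

For (a), take $\bar r=E_0r+\sum_tE_tU_t(I+V_t)^{-1}r$. The norm bound holds because $U_t^2(I+V_t)^{-2}\preceq C_t$. We have $F_1^\top\bar r=r$, and if $F_t^\top\bar r=r$, then
$$F_{t+1}^\top\bar r=V_tr+(I-V_t^2)(I+V_t)^{-1}r=r.$$

For (b), note that $F_tU_t=O_t+E_tV_t$. Hence $F_tC_tF_t^\top\preceq2O_tO_t^\top+2E_tE_t^\top$, and these matrices sum to at most $4I$.

For (c), the orthogonality relations give $O_t^\top\Theta_T=O_t^\top\Theta_t=U_tF_t^\top\Theta_t$. The claim is now Bessel's inequality. □

## Appendix 2: Implementing Step 2 of Algorithm 2

We first show how to minimize $\tilde{\mathrm E}\,\ell(y^\top z)$ over unit vectors $z$, up to an error $\varepsilon/2$, for any given forecast. The matrix $Y=\tilde{\mathrm E}yy^\top$ is positive semidefinite with trace one. Factoring $(y^\top z)^j-(y^\top z')^j$ and using Cauchy–Schwarz and (7) gives, for unit vectors $z$ and $z'$,
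$$\big|\tilde{\mathrm E}\,\ell(y^\top z)-\tilde{\mathrm E}\,\ell(y^\top z')\big|=O\Big(\sqrt{(z-z')^\top Y(z-z')}\Big).\tag{13}$$

Let $\delta$ be a small multiple of $\varepsilon$, and let $m=\lceil\delta^{-2}\rceil$. If $n\le m+1$, search a $\delta$-net of the whole sphere. Otherwise, search a $\delta$-net of the unit sphere in the span of the top $m+1$ eigenvectors of $Y$. Every unit vector $z$ agrees with some unit vector $z'$ of this span along the top $m$ eigenvectors. The other eigenvalues are at most $\delta^2$, so the right side of (13) is $O(\delta)$. Moving from $z'$ to the net costs another $O(\delta)$. The size of the net depends only on $\delta$.

Now consider the payoff
$$G\big((\tilde{\mathrm E},\Lambda),z\big)=\tilde{\mathrm E}\,\ell(y^\top z)+\Gamma\operatorname{tr}(P_t\Lambda),$$
which is linear in its first argument. We solve this game by the method of Freund and Schapire (1999). Represent a forecast by its values on monomials, which lie in $[-1,1]$. The diameter of $\mathcal K_t$ and the gradients of $G$ are then polynomially bounded.

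Run projected gradient ascent on $\mathcal K_t$, and answer its $i$-th iterate $k_i$ with an $\varepsilon/2$-best response $z_i$ as above. After $j$ steps, its regret is of order $\sqrt j$ times the diameter times the largest gradient norm (Zinkevich 2003). So for some polynomially bounded $j$, the average iterate $\bar k$ satisfies
$$\max_{k\in\mathcal K_t}\frac1j\sum_{i=1}^jG(k,z_i)\le\frac1j\sum_{i=1}^jG(k_i,z_i)+\frac\varepsilon2\le\min_{\|z\|=1}G(\bar k,z)+\varepsilon.$$
Let $(\tilde{\mathrm E}_t,\Lambda_t)=\bar k$, and let $\pi_t$ be uniform on $z_1,\dots,z_j$. Choosing for $k$ the pair associated with the point $y'$ gives (9).

It remains to project onto $\mathcal K_t$. By a Schur complement, this set is described by linear matrix inequalities of polynomial size. It contains the pair $(\mathrm E,(1-1/T)\,\mathrm E\psi(L_t))$, where $\mathrm E$ is the uniform average over the sphere. At this point each constraint in (8) has slack at least $1/(4T)$. The form $p\mapsto\mathrm Ep^2$ is positive definite on polynomial functions of degree at most $d$, and in a basis of monomials it has rational entries of polynomial bit size. So $\mathcal K_t$ contains a ball of radius $2^{-\mathrm{poly}(n,T)}$ within its affine hull. The ellipsoid method (Grötschel et al. 1988) therefore finds, in polynomial time, a point of $\mathcal K_t$ exponentially close to any required projection.
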